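# It Is Undecidable Whether a Variable Ordering Structure on ℝ³ Has Nondominated Elements in Every Compact Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variable ordering structures on $\mathbb R^3$ are studied whose cones are pointed and are generated by the nonnegative orthant and one further direction $v(y)$, which depends polynomially on $y$. Such a structure is assigned effectively to every Diophantine equation. If the equation is unsolvable, there is a continuous strongly monotone functional, and every nonempty compact set has a nondominated element. If it is solvable, some polytope has not even a weakly nondominated element.

Hence no algorithm decides from $v$ whether all nonempty compact convex sets have nondominated elements. This remains true if, on each side of a fixed plane, one weight vector is strictly positive on all cones, even when the two weight vectors are arbitrarily close. The existence of minimal elements in all nonempty compact sets is also undecidable.

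**Key Words:** Vector optimization, variable ordering structure, nondominated element, existence, scalarization, undecidability.

**Mathematics subject classifications (MSC 2020):** 90C29, 03D35, 91B06.

## 1 Introduction

This work is concerned with the existence of optimal elements when the ordering cone $\mathcal D(y)$ of a vector optimization problem changes with the point $y$. The model goes back to Yu [17], who calls an element of a set $A$ nondominated if it lies in none of the sets $\{y\}+(\mathcal D(y)\setminus\{0\})$ with $y\in A$. A second notion, minimality, uses only the cone at the element under consideration, see [5].

Motivated by medical image registration, Eichfelder develops in [6] a general theory for both notions, see also [7]. Her existence results [6, Theorems 3.5 and 3.8] hold for compact sets and require a single linear functional that is strictly positive on all cones. She points out how restrictive conditions of this type are. Later existence results and variational principles rest on other sufficient conditions, often involving transitivity or a transitive closure [2, 12]. The underlying question is which ordering maps have optimal elements in all compact sets, or at least in all compact convex sets.

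The absence of cycles guarantees weakly nondominated elements in compact sets, by the argument of Bergstrom [3]. However, this condition involves arbitrarily many points. More is known if all cones are half-spaces. Weakly nondominated elements are then the solutions of a Minty variational inequality. John [9] shows that they exist in all compact convex sets exactly if the field of normals is properly quasimonotone. In $\mathbb R^n$ this can be tested on simplices with at most $n+1$ vertices.

We prove that no effective criterion exists for general convex cones, already for three objectives. It suffices to consider
$$\mathcal D(y)=\mathbb R^3_++\mathbb R_+v(y)$$
with a polynomial map $v$. Such a cone adds one admissible trade-off to the componentwise order, as in Noghin's model of relative importance [14]. We may also fix any rational $\delta\in(0,1/6]$, put $l^\pm(d):=d_1+d_2+d_3\pm\delta(d_2-d_3)$, and require
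$$l^+(v(y))>0\ \text{ if } y_2-y_3\le\tfrac12,\qquad l^-(v(y))>0\ \text{ if } y_2-y_3\ge\tfrac12. \tag{1}$$
The theorems of [6] then apply in each of the two half-spaces, and for $\delta=0$ they would apply everywhere. For $\delta>0$, no algorithm distinguishes the maps that have a continuous strongly monotone functional from those for which some polytope has no weakly nondominated element (Theorem 5.1). The input here is the ordering map. For one given rational polytope, existence is decidable by Tarski's theorem [16].

The closest undecidability results known to us concern dynamical systems: reachability for piecewise constant vector fields in dimension three [1], and mortality of piecewise affine maps [4]. Two further difficulties arise in our setting. A solid cone allows a continuum of unintended steps, and these must not falsify the computation. In addition, every point of a convex set has to be dominated, not only the points of a periodic orbit.

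Section 2 contains the optimality notions and encodes a Diophantine equation by a counting procedure. In Section 3 this procedure is turned into an ordering map, which is analyzed in Section 4. The undecidability results follow in Section 5.

## 2 Ordering maps and Diophantine equations

### 2.1 Ordering maps with one variable direction

**Assumption 2.1.** *Let $v\colon\mathbb R^n\to\mathbb R^n$ be a polynomial map with integer coefficients and with $v(y)\notin-\mathbb R^n_+$ for all $y$. Let $\mathcal D(y):=\mathbb R^n_++\mathbb R_+v(y)$.*

For each $y$, some linear functional is then positive on $\mathbb R^n_+\setminus\{0\}$ and on $v(y')$ for all $y'$ near $y$. Hence the cones are pointed and $\mathcal D$ has a closed graph. The map $\mathcal D$ is also lower semicontinuous, because its generators are continuous. We use the optimality notions of [6].

**Definition 2.2.** *An element $\bar y$ of a set $A$ is called*

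- nondominated, *if $\bar y-y\notin\mathcal D(y)\setminus\{0\}$ for all $y\in A$;*
- minimal, *if $\bar y-y\notin\mathcal D(\bar y)\setminus\{0\}$ for all $y\in A$;*
- maximal, *if $y-\bar y\notin\mathcal D(\bar y)\setminus\{0\}$ for all $y\in A$.*

*The* weak *notions use the interior of the cone in place of the cone without its origin. A function $\varphi\colon\mathbb R^n\to\mathbb R$ is* strongly monotone *if $\varphi(y+d)>\varphi(y)$ for all $y$ and all $d\in\mathcal D(y)\setminus\{0\}$. A* cycle *is a sequence $y^0,\dots,y^N=y^0$ with $N\ge1$ and $y^{\nu+1}-y^\nu\in\mathcal D(y^\nu)\setminus\{0\}$ for all $\nu<N$.*

**Lemma 2.3.** *Let $\mathcal D$ be any ordering map with pointed cones.*

**(a)** *If there is a continuous strongly monotone functional, then there is no cycle, and every nonempty compact set has a nondominated and a maximal element.*

**(b)** *A nonempty compact set without weakly nondominated elements contains a cycle whose points form a set with neither weakly nondominated nor weakly maximal elements.*

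*Proof.* (a) The functional would increase strictly along a cycle. Its minimizers on a set are nondominated, and its maximizers are maximal.

(b) Finitely many open sets $\{y\}+\operatorname{int}\mathcal D(y)$, with $y$ in the set, cover the set. Each of their apexes lies in another of these open sets. This yields a cycle whose steps lie in the interiors of the cones. □

We use three published results.

- **Tarski [16].** First-order sentences about the ordered field $\mathbb R$ are decidable. The true ones are provable from the axioms of real closed fields.
- **Davis, Putnam, Robinson and Matiyasevich [13].** There are $k,p\ge1$ for which the integer polynomials in $k$ variables of degree at most $p$ without a zero in $\mathbb N_0^k$ do not form a recursively enumerable set.
- **Levin [11].** Let $\preceq$ be a partial order with closed graph on a locally compact separable metric space. Then there is a continuous real function $\varphi$ with $\varphi(y)<\varphi(y')$ whenever $y\preceq y'$ and $y\ne y'$.

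### 2.2 A counting procedure

Let $P(a)=\sum_{|\alpha|\le p}P_\alpha a^\alpha$ be an integer polynomial in $k$ variables, where $k,p\ge1$. We call $P$ *solvable* if it has a zero in $\mathbb N_0^k$.

Throughout, $C$ denotes positive constants that are computable from $P$ and $\delta$ and do not depend on the small parameters $\varepsilon$ and $\varepsilon_0$. On the rational number $\varepsilon_0\in(0,1)$ we tacitly impose finitely many conditions of the form $C\varepsilon_0\le1$. A suitable $\varepsilon_0$ is therefore computable.

We first represent $P(a)$ as one coefficient of a polynomial in a single variable. This device is familiar from universal Diophantine equations [10, 13]. Put $\sigma_i:=(p+1)^{k-i}$ for $i=1,\dots,k$, put $E:=p\sigma_1$, and define
$$R(T):=\sum_{|\alpha|\le p}P_\alpha\,\alpha!\,(p-|\alpha|)!\;T^{E+1-\sigma\cdot\alpha},\qquad F_a(T):=R(T)\Big(1+\sum_{i=1}^k a_iT^{\sigma_i}\Big)^p .$$
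The numbers $\sigma\cdot\alpha$ are distinct and lie in $[0,E]$. Hence $R$ and $F_a$ have no constant term, and $\deg F_a\le2E+1$. By the multinomial theorem,
$$\text{the coefficient of }T^{E+1}\text{ in }F_a\text{ is }p!\,P(a). \tag{2}$$

For $\varepsilon>0$ set $T:=\varepsilon^{p+1}$. The procedure has one real register $r$ and $L:=k+4E+1$ stages. The stages have *increments* $h_1,\dots,h_L$, given in this order by

- $T^{\sigma_1},\dots,T^{\sigma_k}$;
- the pairs $T^\ell,-T^\ell$ for $\ell=1,\dots,2E+1$, omitting $\ell=E+1$;
- $T^{2E+2}$.

Let $f_k(r):=R(T)(1+r)^p$ and $f_L(r):=0$, and let $f_i(r):=r$ for all other $i$. Each stage $i$ has two *rules*,
$$\text{loop: }(i,r)\mapsto(i,r+h_i),\qquad\text{exit: }(i,r)\mapsto(i+1,f_i(r)),$$
where stage $L+1$ means stage $1$. Thus the procedure guesses $a$, computes $F_a(T)$, and can then remove every term except the one in (2).

We store the state $(i,r)$ at the *position* $x=\varepsilon(3i+r)$, and we number the rules by $j=1,\dots,J:=2L$. Let rule $j$ belong to stage $i$. For $x\in\mathbb R$ put $r:=x/\varepsilon-3i$, and let $g_j(x,\varepsilon)$ be the position of the image of $(i,r)$ under this rule. The *guard* of the rule is
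$$G_j(x,\varepsilon):=\varepsilon r/h_i .$$
Both $g_j$ and $G_j$ are integer polynomials in $x$, $\varepsilon$ and $1/\varepsilon$. Finally, let $m:=(p+1)(2E+2)+2$.

**Lemma 2.4.** *The following holds for all $\varepsilon\in(0,\varepsilon_0]$.*

**(a)** *For all $j$ and $x$ we have $\max\{|x|,|g_j(x,\varepsilon)|\}\le3^{-p}(1+|G_j(x,\varepsilon)|)^p$.*

**(b)** *Let $P$ be solvable. There are a number $\Lambda$, independent of $\varepsilon$, and a finite set $X\subset[-\Lambda\varepsilon,\Lambda\varepsilon]$ with at least two elements such that every $x'\in X$ satisfies*
$$x'=g_j(x,\varepsilon),\qquad|G_j(x,\varepsilon)|\le\Lambda\varepsilon$$
*for some $x\in X$ and some $j$. If $\varepsilon$ is rational, then $X\subset\mathbb Q$.*

**(c)** *Let $P$ be unsolvable. Then every sequence of triples $(j_\nu,x_\nu,\varepsilon_\nu)$ with*
$$|\varepsilon_\nu-\varepsilon|\le\varepsilon^m,\qquad|G_{j_\nu}(x_\nu,\varepsilon_\nu)|\le2,\qquad|x_{\nu+1}-g_{j_\nu}(x_\nu,\varepsilon_\nu)|\le\varepsilon^m$$
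*has at most $\varepsilon^{-2}$ terms.*

*Proof.* (a) Since $|h_i|\le\varepsilon^2$, we have $|r|\le\varepsilon|G_j|$. So $|x|$ and $|g_j|$ are at most $C\varepsilon(1+|G_j|)^p$.

(b) Let $P(a)=0$ with $a\in\mathbb N_0^k$. Start in the state $(1,0)$ and loop $a_i$ times in each stage $i\le k$. The register enters stage $k+1$ with the value $F_a(T)$. In the two stages with increments $\pm T^\ell$, remove the term of degree $\ell$. By (2) the register enters stage $L$ with the value $0$, and the exit rule leads back to $(1,0)$.

At every moment the register is an integer polynomial in $T$ that is divisible by the current increment. These finitely many polynomials do not depend on $\varepsilon$. Hence $|r/h_i|$ is bounded independently of $\varepsilon$. Let $X$ be the set of positions visited.

(c) Suppose that there are more terms. Write $x_\nu=\varepsilon_\nu(3i_\nu+r_\nu)$, where $i_\nu$ is the stage of rule $j_\nu$. Below, $T$, $h_i$ and $f_i$ refer to the parameter $\varepsilon$. The guards give
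$$|r_\nu|\le3|h_{i_\nu}|/\varepsilon\le3\varepsilon. \tag{3}$$
Let $(i',r')$ be the image of $(i_\nu,r_\nu)$ under rule $j_\nu$ with the parameter $\varepsilon$. Then $|r'|\le C\varepsilon$. Using the parameter $\varepsilon_\nu$ instead changes $r'$ by at most $C\varepsilon^m$. Therefore
$$|3i_{\nu+1}+r_{\nu+1}-3i'-r'|\le C\varepsilon^{m-1}=C\varepsilon T^{2E+2}.$$
It follows that $i_{\nu+1}=i'$. So the sequence is a run of the procedure with a register error of at most $C\varepsilon T^{2E+2}$ in each step.

A loop in stage $i$ moves the register by at least $|h_i|/2$ in the direction of $h_i$. By (3) there are at most $12/\varepsilon$ consecutive loops. Since $\varepsilon^{-2}>26L/\varepsilon+1$, the run leaves stage $L$ at some time and later enters it again.

Let $a_1,\dots,a_k$ be the numbers of loops in the first $k$ stages of this round. The round has at most $C/\varepsilon$ steps, and $f_k$ is $C$-Lipschitz on $[-1,1]$. On entering stage $L$, the register therefore differs by at most $CT^{2E+2}$ from
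$$F(T):=F_a(T)+\sum_{1\le\ell\le2E+1,\ \ell\ne E+1}b_\ell T^\ell ,$$
where the $b_\ell$ are integers with $|b_\ell|\le12/\varepsilon$. Now (3) yields
$$|F(T)|\le CT^{2E+2}/\varepsilon\le C\varepsilon T^{2E+1}.$$

On the other hand, $P(a)\ne0$, so $F$ is a nonzero integer polynomial by (2). Its degree is at most $2E+1$, and its coefficients are bounded by $C\varepsilon^{-p}$. Its lowest nonzero term thus gives
$$|F(T)|\ge(1-C\varepsilon^{-p}T)\,T^{2E+1}\ge\tfrac12T^{2E+1},$$
which is a contradiction. □

## 3 Construction of the ordering map

In this section and the next, points and directions are written in the linear coordinates
$$x:=y_1-y_3,\qquad s:=y_2-y_3,\qquad u:=H(y_1+y_2+y_3),\qquad\text{where } H:=31/\delta\ge186 .$$
Norms are maximum norms in these coordinates, and $e:=(0,0,1)$. We have $Hl^\pm=u\pm31s$. The original orthant, now denoted by $K$, satisfies
$$\{u\ge3H\max(|x|,|s|)\}\subset K\subset\{u\ge H\max(|x|,|s|)\}. \tag{4}$$
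The *level* of a point is $t:=u-x^2$.

The procedure will run between two thin layers near the planes $s=0$ and $s=1$. The coordinate $x$ holds the position, and the level determines the parameter $\varepsilon$. A step towards $s=1$ applies a rule, and a step back keeps the position. Deviations from the procedure are possible, but they raise the level.

Define the polyhedral cones
$$K^\pm:=K+\{\lambda(\alpha,\pm1,\beta)\mid\lambda\ge0,\ |\alpha|,|\beta|\le30\}.$$
The functional $l^\pm$ is positive on $K^\pm\setminus\{0\}$.

**Lemma 3.1.** *Let $y=(x,s,u)$ and $y'=(x',s',u')$ have the levels $t$ and $t'$. If $|x|,|x'|\le2$ and $y'-y\in K^+\cup K^-$, then*
$$|x'-x|\le t'-t+180\,|s'-s| .$$

*Proof.* Write $y'-y=w+\lambda(\alpha,\pm1,\beta)$ with $w\in K$, and let $H\kappa$ be the last coordinate of $w$. By (4), the other coordinates of $w$ have absolute value at most $\kappa$. Hence $\lambda\le|s'-s|+\kappa$, and
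$$|x'-x|\le31\kappa+30|s'-s|,\qquad u'-u\ge(H-30)\kappa-30|s'-s| .$$
Since $|x'^2-x^2|\le4|x'-x|$, we obtain
$$t'-t-|x'-x|\ge u'-u-5|x'-x|\ge(H-185)\kappa-180|s'-s| .\qquad\square$$

We use one of the two functions
$$\text{(A)}\quad\varepsilon(t):=\frac{\varepsilon_0}{1+t^2},\qquad\qquad\text{(B)}\quad\varepsilon(t):=\frac{\varepsilon_0t^2}{1+t^2}.$$
Both are $1$-Lipschitz with values in $[0,\varepsilon_0]$. Case (A) gives the main theorem, and case (B) is needed only for Theorem 5.4.

At a point $y=(x,s,u)$ of level $t$ we abbreviate $\varepsilon:=\varepsilon(t)$, $g_j:=g_j(x,\varepsilon)$, $G_j:=G_j(x,\varepsilon)$ and
$$\eta:=\varepsilon^{2m+4}.$$
Suppose that $\varepsilon>0$. For $j=1,\dots,J$ define
$$z_j:=\frac s\eta-5j,\qquad q_j:=\varepsilon^2+G_j^2+z_j^2,\qquad\hat y_j:=\big(z_j,\ 1,\ z_j^2+t+(z_j-g_j)^2-\eta\big).$$
For the step back we add a rule $0$ with
$$q_0:=\varepsilon^2+x^2+\Big(\frac{s-1}\eta\Big)^2,\qquad\hat y_0:=(x,\ 0,\ u-\eta).$$
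The point $\hat y_j$ is the target of rule $j$, and $c_j:=\hat y_j-y$ is its direction. Explicitly,
$$c_0=(0,-s,-\eta),\qquad c_j=\big(z_j-x,\ 1-s,\ z_j^2-x^2+(z_j-g_j)^2-\eta\big)\quad(j\ge1).$$

Let $M$ be the least integer with $M\ge2m+4$ and $7(J+1)4^{p-M}\le1/(4H)$. Put
$$\tilde v(y):=e+\sum_{j=0}^Jq_j^{-M}c_j. \tag{5}$$
The product of $\tilde v$ with $\prod_jq_j^M$ is a polynomial map in $x,s,\varepsilon,1/\varepsilon$. In case (A), multiplying further by a power of $1+t^2$ gives a polynomial map in $y$. In case (B), we use a power of $t^2(1+t^2)$ so large that the result is a polynomial map that vanishes for $t=0$. A positive integer factor makes the coefficients integral in the original coordinates.

Call the resulting map $v$, and set $\mathcal D(y):=K+\mathbb R_+v(y)$. Wherever $\varepsilon>0$, the vector $v(y)$ is a positive multiple of $\tilde v(y)$. The map $v$ is computable from $P$ and $\delta$. Its degree is bounded in terms of $k$, $p$ and $\delta$, because $J$, $m$ and $M$ depend only on these numbers.

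Rule $j$ is called *active* at $y$ if $\varepsilon>0$ and $q_j\le4$. Let $Z^+$ be the set of points where some rule $j\ge1$ is active, and let $Z^-$ be the set where rule $0$ is active. We call these sets the *layers*.

**Lemma 3.2.**

**(a)** *If a rule $j\ge1$ is active, then $|z_j|,|G_j|\le2$, $|x|,|g_j|\le1$ and $0<s\le(5J+2)\eta<1/2$. If rule $0$ is active, then $|x|\le2$ and $|s-1|\le2\eta<1/2$. At most one rule is active at any point.*

**(b)** *Outside $Z^+\cup Z^-$ we have $\mathcal D(y)=K$. If rule $j$ is active at $y\in Z^\pm$, then*
$$\mathcal D(y)\subset K+\mathbb R_+c_j\subset K^\pm\qquad\text{and}\qquad K+\mathbb Rc_j\subset K^+\cup K^- .$$
*In case (A), Assumption 2.1 and (1) hold.*

**(c)** *For each $\Lambda'>0$ there is $\varepsilon_1>0$ such that $c_j+\eta e\in\operatorname{int}\mathcal D(y)$ whenever $0<\varepsilon\le\varepsilon_1$ and $q_j\le\Lambda'\varepsilon^2$ at $y$.*

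*Proof.* (a) The bounds follow from $q_j\le4$ and Lemma 2.4(a). The numbers $z_1,\dots,z_J$ differ pairwise by at least $5$, and the plane $s=1/2$ separates the two layers.

(b) Let $q_j>4$. For $j\ge1$ we have $|z_j|\le q_j^{1/2}$ and $|s|\le2q_j^{1/2}$, and Lemma 2.4(a) gives $|x|,|g_j|\le q_j^{p/2}$. For $j=0$ we have $|s|\le1+q_0^{1/2}$. In both cases $\|c_j\|\le7q_j^p$.

Let $w(y)$ be the sum of $e$ and the inactive terms in (5). The choice of $M$ gives $\|w(y)-e\|\le1/(4H)$. Hence $w(y)\in K\setminus\{0\}$ by (4). If no rule is active, then $\tilde v=w$, or else $\varepsilon=0$ and $v=0$. If rule $j$ is active, then
$$\tilde v=w+q_j^{-M}c_j. \tag{6}$$
By (a), the first and last coordinates of this $c_j$ have absolute value at most $14$. Its second coordinate is at least $1/2$ on $Z^+$ and at most $-1/2$ on $Z^-$. So $c_j\in K^\pm$ and $-c_j\in K^\mp$ on $Z^\pm$, which proves the inclusions. As $l^\pm(w)>0$, we also obtain (1) in case (A), and (1) excludes $v(y)\in-K$.

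(c) For small $\varepsilon_1$ rule $j$ is active, and (6) gives
$$c_j+\eta e=q_j^M\tilde v+\eta\big(e-q_j^M\eta^{-1}w\big).$$
Here $\|w\|\le2$ and $q_j^M\eta^{-1}\le(\Lambda'\varepsilon)^M$. Since $e\in\operatorname{int}K$, the last bracket lies in $\operatorname{int}K$ if $\varepsilon_1$ is small enough. □

## 4 Nonexistence and scalarization results

### 4.1 Solvable equations

The term $(z_j-g_j)^2$ in the targets allows a periodic run to dominate a whole convex set.

**Theorem 4.1.** *Let $P$ be solvable. In both cases (A) and (B) there is a polytope with rational vertices that has no weakly nondominated element.*

*Proof.* Choose a rational level $\tau$ for which $\varepsilon:=\varepsilon(\tau)>0$ is sufficiently small. Here the required smallness may depend on a zero of $P$. With $X$ and $\Lambda$ from Lemma 2.4(b), define a polygon and a prism by
$$\Pi:=\operatorname{conv}\{(x,x^2+\tau)\mid x\in X\},\qquad A:=\{(x,s,u)\mid(x,u)\in\Pi,\ 0\le s\le1\}.$$
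All levels in $A$ lie in $[\tau,\tau+\Lambda^2\varepsilon^2]$. Hence $\varepsilon/2\le\varepsilon(t)\le2\varepsilon$ on $A$. Let $\bar y=(z,s,u)\in A$, so that $|z|\le\Lambda\varepsilon$.

First let $s<1$, and take $y:=(z,1,u)\in A$. At this point $q_0\le(1+4\Lambda^2)\varepsilon(t)^2$. Lemma 3.2(c) gives $(0,-1,0)\in\operatorname{int}\mathcal D(y)$. Thus $\bar y\in\{y\}+\operatorname{int}\mathcal D(y)$.

Now let $s=1$. Take consecutive elements $x^-<x^+$ of $X$ with $x^-\le z\le x^+$, and let $x'$ be one of the two that is nearest to $z$. The polygon lies above the line through its vertices over $x^-$ and $x^+$. Therefore
$$u\ge z^2+\tau+(z-x^-)(x^+-z)\ge z^2+\tau+(z-x')^2. \tag{7}$$
Choose $x\in X$ and $j$ for $x'$ according to Lemma 2.4(b). With $\eta=\varepsilon^{2m+4}$ put
$$y:=\big(x,\ \eta(5j+z),\ x^2+\tau\big)\in A .$$
At this point $z_j=z$, $g_j=x'$ and $q_j\le(1+2\Lambda^2)\varepsilon^2$. By Lemma 3.2(c),
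$$\big(z,\ 1,\ z^2+\tau+(z-x')^2\big)=y+c_j+\eta e\in\{y\}+\operatorname{int}\mathcal D(y).$$
By (7), $\bar y$ is obtained from this point by adding a nonnegative multiple of $e\in K$. So again $\bar y\in\{y\}+\operatorname{int}\mathcal D(y)$. □

### 4.2 Unsolvable equations

We now have to control all steps that the cones permit. A pair $(y,y')$ is called

- a *slide*, if $y,y'\in Z^\pm$ and $y'-y\in K^\pm$ (where $y'=y$ is allowed);
- a *jump*, if $y\in Z^\pm$, $y'\in Z^\mp$ and $y'-y\in\mathcal D(y)$.

Both are called *links*. A *chain* is a finite sequence in $Z^+\cup Z^-$ whose consecutive pairs are alternately slides and jumps, beginning with either kind. Primes denote quantities evaluated at $y'$.

**Lemma 4.2.** *Let $(y,y')$ be a link. If it is a jump from $Z^+$ with active rule $j$, put $(z,g):=(z_j,g_j)$. Otherwise put $z:=g:=x$. Then*
$$|x'-z|+(z-g)^2\le t'-t+C(\eta+\eta'). \tag{8}$$
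*Moreover, $t'\ge t-C\eta$.*

*Proof.* For a slide, Lemma 3.2(a) gives $|s'-s|\le C(\eta+\eta')$, and Lemma 3.1 applies.

For a jump with active rule $j\ge0$, Lemma 3.2(b) gives $y'-\hat y_j\in K+\mathbb Rc_j\subset K^+\cup K^-$. The target $\hat y_j$ has the first coordinate $z\in[-2,2]$ and the level $t+(z-g)^2-\eta$. Its second coordinate differs from $s'$ by at most $C\eta'$. Lemma 3.1, applied to $\hat y_j$ and $y'$, yields (8).

For the last assertion let $t'<t$. By (8),
$$|\varepsilon'-\varepsilon|\le t-t'\le C(\eta+\eta')\le(\varepsilon+\varepsilon')/3 .$$
Hence $\varepsilon'\le2\varepsilon$ and $\eta'\le C\eta$. □

For a level $\tau$ with $\varepsilon(\tau)>0$, put $\theta(\tau):=\varepsilon(\tau)^{2m+1}$ and $N(\tau):=\lceil8\varepsilon(\tau)^{-2}\rceil$.

**Lemma 4.3.** *Let $P$ be unsolvable. Suppose that a chain starts at the level $\tau$ and that none of its levels exceeds $\tau+\theta(\tau)$. Then it has fewer than $N(\tau)$ links, and none of its levels is below $\tau-\theta(\tau)$.*

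*Proof.* Write $\varepsilon,\theta,N$ for the values at $\tau$. On $I:=[\tau-\theta,\tau+\theta]$ we have $\varepsilon(t)\le2\varepsilon$. By Lemma 4.2, a link that starts at a level in $I$ lowers the level by at most $C\varepsilon^{2m+4}$. Since $NC\varepsilon^{2m+4}\le\theta$, induction shows that the levels stay in $I$ during the first $N$ links. It remains to exclude that there are $N$ links.

For each of these links, the right-hand side of (8) would be at most $3\theta$. Every fourth link is a jump from $Z^+$, so there are more than $\varepsilon^{-2}$ such jumps. Let $j_\nu$, $x_\nu$ and $\varepsilon_\nu$ be the active rule, the first coordinate and the parameter at their starting points. Then
$$|\varepsilon_\nu-\varepsilon|\le\theta\le\varepsilon^m\qquad\text{and}\qquad|G_{j_\nu}(x_\nu,\varepsilon_\nu)|\le2 .$$
Applying (8) to the four links between two successive starting points gives
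$$|x_{\nu+1}-g_{j_\nu}(x_\nu,\varepsilon_\nu)|\le\sqrt{3\theta}+12\theta\le\varepsilon^m .$$
This contradicts Lemma 2.4(c). □

**Theorem 4.4.** *Let $P$ be unsolvable. In both cases (A) and (B) there is no cycle. In case (A) there is a continuous strongly monotone functional on $\mathbb R^3$.*

*Proof.* Divide the points of a chain into consecutive blocks, where a block that starts at the level $\tau$ continues as long as the levels do not exceed $\tau+\theta(\tau)$. By Lemma 4.3 such a block has at most $N(\tau)$ points, and its levels lie in $[\tau-1,\tau+1]$. The next block starts above $\tau+\theta(\tau)$. This has two consequences.

**(i)** The chains within a given finite set have bounded length, because the starting levels of the blocks increase strictly.

**(ii)** In case (A), the chains whose first level is at least $-b$ and whose last level is at most $b$ have bounded length and lie in a bounded set. Indeed, their blocks start at levels in $[-b,b+1]$. On this interval $N$ is bounded and $\theta$ has a positive lower bound. Moreover, $|x|,|s|\le2$ on the layers.

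Call a finite sequence a *path* if each consecutive pair $(y,y')$ is a slide or satisfies $y'-y\in\mathcal D(y)$. Write $a\preceq a'$ if there is a path from $a$ to $a'$. This relation is reflexive and transitive.

If a path from $a$ to $a'$ avoids the layers, then $a'-a\in K$. Otherwise let $y$ and $y'$ be its first and last points in the layers. Every step from a point outside the layers lies in $K$, and $\mathcal D(\cdot)+K=\mathcal D(\cdot)$. Hence
$$y-a\in K,\qquad a'-y'\in\mathcal D(y'), \tag{9}$$
and deleting all points outside the layers leaves a sequence of links from $y$ to $y'$. Here a step in $\mathcal D(\cdot)$ within one layer is a slide, by Lemma 3.2(b). We merge successive slides and insert trivial slides between successive jumps. The result is a chain from $y$ to $y'$ with one jump for each change of layer.

We show that $\preceq$ is antisymmetric. Consider a closed path. If it met both layers, traversing it repeatedly would produce arbitrarily long chains in a finite set, contrary to (i). So all its steps lie in $K^+$, or all lie in $K^-$. They sum to zero, and applying $l^+$ or $l^-$ shows that each of them vanishes. Thus $\preceq$ is a partial order, and there is no cycle.

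Next we show that $\preceq$ has a closed graph in case (A). Let $a_\nu\preceq a'_\nu$ with $a_\nu\to a$ and $a'_\nu\to a'$. If $a'_\nu-a_\nu\in K$ infinitely often, then $a'-a\in K$ and $a\preceq a'$. Otherwise, for large $\nu$, take chains from $y_\nu$ to $y'_\nu$ as in (9).

The coordinate $u$ does not decrease along $K$, so the levels of the $y_\nu$ are bounded below. For $y'_\nu\in Z^\pm$ we have $l^\pm(y'_\nu)\le l^\pm(a'_\nu)$, so the levels of the $y'_\nu$ are bounded above. By (ii) we can pass to a subsequence in which the chains have the same length and the same pattern of layers, and converge pointwise. The layers, the cones $K$ and $K^\pm$, and the graph of $\mathcal D$ are closed. The limit is therefore a chain satisfying (9), and $a\preceq a'$.

Levin's theorem now gives a continuous function that is strictly increasing for $\preceq$. Since $y\preceq y+d$ for all $d\in\mathcal D(y)$, it is strongly monotone. □

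## 5 Undecidability

We return to the original coordinates and collect the results.

**Theorem 5.1.** *Let $\delta\in(0,1/6]$ be rational. From every integer polynomial $P$ in $k$ variables of degree at most $p$, one can compute a map $v\colon\mathbb R^3\to\mathbb R^3$ that satisfies Assumption 2.1 and (1) and has the following properties.*

**(a)** *If $P$ is unsolvable, there is a continuous strongly monotone functional. In particular, every nonempty compact set has a nondominated element.*

**(b)** *If $P$ is solvable, some polytope with rational vertices has no weakly nondominated element.*

*The degree of $v$ is bounded in terms of $k$, $p$ and $\delta$. No algorithm with input $v$ distinguishes the two outcomes.*

*Proof.* Use the construction of Section 3 in case (A), together with Lemma 3.2(b), Theorems 4.1 and 4.4, and Lemma 2.3(a). An algorithm distinguishing the outcomes would decide whether $P$ is solvable. □

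**Corollary 5.2.** *Fix $n\ge3$. For maps $v$ satisfying Assumption 2.1, even of degree below a suitable fixed bound, each of the following properties is undecidable and not recursively enumerable.*

**(a)** *There is a continuous strongly monotone functional.*

**(b)** *There is no cycle.*

**(c)** *Every nonempty compact convex set has a nondominated element. The same holds with polytopes, finite sets or compact sets in place of compact convex sets, and with weakly nondominated elements.*

**(d)** *Every nonempty compact set has a minimal element. The same holds with finite sets and with weakly minimal elements.*

*Proof.* We first extend the two outcomes of Theorem 5.1 to $\mathbb R^n$. Define $\iota\colon\mathbb R^3\to\mathbb R^n$ and $\pi\colon\mathbb R^n\to\mathbb R^3$ by
$$\iota(y):=(y_1,y_2,y_3,\dots,y_3),\qquad\pi(y):=\Big(y_1,\ y_2,\ \frac{y_3+\dots+y_n}{n-2}\Big).$$
Let $\mathcal D_n$ be the ordering map of $\iota\circ v\circ\pi$, with denominators cleared. It satisfies Assumption 2.1.

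The map $\pi$ sends $\mathcal D_n(y)\setminus\{0\}$ into $\mathcal D(\pi y)\setminus\{0\}$. So $\varphi\circ\pi$ is strongly monotone whenever $\varphi$ is. Since $\operatorname{int}\mathcal D(y)=\mathcal D(y)+\operatorname{int}\mathbb R^3_+$, the map $\iota$ sends $\operatorname{int}\mathcal D(y)$ into $\operatorname{int}\mathcal D_n(\iota y)$. So it takes a polytope without weakly nondominated elements to another such polytope.

By Lemma 2.3, each property in (a), (b) and (c) holds for the constructed map exactly if $P$ is unsolvable. The same is true for the existence of (weakly) maximal elements in all nonempty compact or finite sets. Furthermore, $\bar y$ is (weakly) maximal in $A$ for $\mathcal D_n$ exactly if $-\bar y$ is (weakly) minimal in $-A$ for the map $y\mapsto\mathcal D_n(-y)$. This covers (d). It remains to choose $k$ and $p$ as in the theorem of Davis, Putnam, Robinson and Matiyasevich. □

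In particular, no effectively listed family of algorithmically verifiable sufficient conditions covers all ordering maps with property (c). The next result rules out a test on small polytopes, such as the one available for half-spaces.

**Corollary 5.3.** *Fix a rational $\delta\in(0,1/6]$, and consider the maps on $\mathbb R^3$ that satisfy Assumption 2.1 and (1).*

**(a)** *There is no computable bound $B(v)$ with the following property: if all polytopes with at most $B(v)$ vertices have nondominated elements, then all polytopes have weakly nondominated elements.*

**(b)** *If ZFC set theory is consistent, then for one of these maps every nonempty compact set has a nondominated element, although ZFC does not prove that every polytope has a weakly nondominated element.*

*Proof.* (a) For given $v$ and $B(v)$, the premise is a first-order sentence about $\mathbb R$. Tarski's algorithm would then distinguish the two outcomes of Theorem 5.1.

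(b) Consider the set of all $P$ for whose ordering map ZFC proves that every polytope has a weakly nondominated element. This set is recursively enumerable. If $P$ is solvable, the failure for a particular rational polytope is a true first-order sentence about $\mathbb R$, and so it is provable in ZFC. By consistency the set contains only unsolvable polynomials. Being recursively enumerable, it does not contain all of them. Theorem 5.1(a) applies to any missing one. □

The polytopes in Theorem 5.1 may lie far from the origin. They can be confined to a fixed cube if $v$ is allowed to vanish. The cones then remain pointed and $\mathcal D$ remains lower semicontinuous, but its graph need not be closed.

**Theorem 5.4.** *For integer polynomial maps $v\colon\mathbb R^3\to\mathbb R^3$ with $v(y)\notin(-\mathbb R^3_+)\setminus\{0\}$ for all $y$, and $\mathcal D(y)=\mathbb R^3_++\mathbb R_+v(y)$, it is undecidable whether every polytope in $[-1,1]^3$ has a weakly nondominated element.*

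*Proof.* Use case (B). The cones are pointed by Lemma 3.2(b). If $P$ is unsolvable, there is no cycle by Theorem 4.4, and Lemma 2.3(b) gives weakly nondominated elements in all nonempty compact sets.

If $P$ is solvable, let $\tau\downarrow0$ in the proof of Theorem 4.1. The coordinates $x$ and $u$ then tend to zero uniformly on the prism. In the original coordinates the prism approaches the segment from $0$ to $(-1/3,2/3,-1/3)$, so it eventually lies in the cube. □

Two classical arguments show the limits of Corollary 5.2.

**Remark 5.5.** *Part (d) does not extend to convex sets.* Under Assumption 2.1, a partition of unity gives linear functionals $l_y$ that depend continuously on $y$ and are positive on $\mathcal D(y)\setminus\{0\}$. By the theorem of Hartman and Stampacchia [8], every nonempty compact convex set contains a point $\bar y$ that minimizes $l_{\bar y}$ on it. This point is minimal.

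**Remark 5.6.** *For weakly nondominated elements, three objectives are needed in part (c).* This follows as in Rose's theorem on two commodities [15]. Let $n=2$, and suppose that some nonempty compact set has no weakly nondominated element. Take the cycle from the proof of Lemma 2.3(b), and list the componentwise maximal vertices of its convex hull from left to right.

By maximality and pointedness, the step of the cycle at each of these vertices goes either right and down or left and up. The first vertex is of the first kind and the last is of the second. So two adjacent vertices $y,y'$ are of the first and second kind, respectively. The hull lies below the line through them, and both cones contain $\mathbb R^2_+$. Hence $y'-y\in\operatorname{int}\mathcal D(y)$ and $y-y'\in\operatorname{int}\mathcal D(y')$. Conversely, neither such a pair nor its segment has a weakly nondominated element. The existence of such a pair is decidable by Tarski's theorem.

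## 6 Outlook

An exact and effective existence criterion for nondominated elements is possible only for restricted classes of ordering maps. It would be of interest to know whether there is one for Bishop-Phelps cones, or for cones that depend affinely on $y$, since the degree in our construction is large. We also do not know whether Theorem 5.4 remains true for maps $v$ without zeros. The nonconvex cones that arise in image registration [6] are not covered by our results.

## References

[1] E. Asarin, O. Maler and A. Pnueli, "Reachability analysis of dynamical systems having piecewise-constant derivatives", *Theoret. Comput. Sci.* 138 (1995) 35–65.

[2] T.Q. Bao, B.S. Mordukhovich, A. Soubeyran and C. Tammer, "Vector optimization with domination structures: variational principles and applications", arXiv:2102.08195 (2021).

[3] T.C. Bergstrom, "Maximal elements of acyclic relations on compact sets", *J. Econom. Theory* 10 (1975) 403–404.

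[4] V.D. Blondel, O. Bournez, P. Koiran, C.H. Papadimitriou and J.N. Tsitsiklis, "Deciding stability and mortality of piecewise affine dynamical systems", *Theoret. Comput. Sci.* 255 (2001) 687–696.

[5] G.Y. Chen and X.Q. Yang, "Characterizations of variable domination structures via nonlinear scalarization", *J. Optim. Theory Appl.* 112 (2002) 97–110.

[6] G. Eichfelder, *Vector Optimization with a Variable Ordering Structure* (Preprint No. 328, Institut für Angewandte Mathematik, Univ. Erlangen-Nürnberg, 2009).

[7] G. Eichfelder, *Variable Ordering Structures in Vector Optimization* (Springer, Berlin, 2014).

[8] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations", *Acta Math.* 115 (1966) 271–310.

[9] R. John, "A note on Minty variational inequalities and generalized monotonicity", in: *Generalized Convexity and Generalized Monotonicity* (Springer, Berlin, 2001) 240–246.

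[10] J.P. Jones, "Universal Diophantine equation", *J. Symbolic Logic* 47 (1982) 549–571.

[11] V.L. Levin, "A continuous utility theorem for closed preorders on a σ-compact metrizable space", *Soviet Math. Dokl.* 28 (1983) 715–718.

[12] D.T. Luc and A. Soubeyran, "Variable preference relations: existence of maximal elements", *J. Math. Econom.* 49 (2013) 251–262.

[13] Yu.V. Matiyasevich, *Hilbert's Tenth Problem* (MIT Press, Cambridge, 1993).

[14] V.D. Noghin, "Relative importance of criteria: a quantitative approach", *J. Multi-Criteria Decis. Anal.* 6 (1997) 355–363.

[15] H. Rose, "Consistency of preference: the two-commodity case", *Rev. Econom. Stud.* 25 (1958) 124–125.

[16] A. Tarski, *A Decision Method for Elementary Algebra and Geometry* (University of California Press, Berkeley, 1951).

[17] P.L. Yu, "Cone convexity, cone extreme points, and nondominated solutions in decision problems with multiobjectives", *J. Optim. Theory Appl.* 14 (1974) 319–377.
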